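# Lower bounds on information divergence from the first unmatched moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random variable have the moments of a Gamma distribution with shape $a$ up to order $n-1$, and a smaller moment of order $n$. We ask whether its information divergence from that distribution is at least half the square of its normalized Laguerre moment of order $n$. We prove that this holds in every degree for $1/2\le a\le1$. This gives sharp bounds for the exponential distribution in every degree and for the Gaussian distribution in every even degree. The inequality also holds for $n\le2$ and all shapes, and for $n\ge100$ and $a\ge1/2$ when $n$ is even or $a\le n/4$. It fails for odd $n\ge3$ when $a/n$ exceeds an absolute constant.

## I. Introduction and notations

In 2011, P. Harremoës and C. Vignat [1] studied the inequality
$$D(X\Vert\Gamma_a)\ge\tfrac12\,\mathrm E[p_n(X)]^2\qquad\text{when }\mathrm E[p_n(X)]\le0. \tag{1}$$
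Here $\Gamma_a$ is the Gamma distribution with shape $a$ and scale 1, and $p_n$ is its orthonormal Laguerre polynomial with positive leading coefficient. They established (1) for $n=1$, for $n=2$ and many shapes, and for general $n$ when the moment lies in an unspecified interval $[-\varepsilon,0]$. Their paper ends with a counterexample for $n=3$ and $a=1/2$, which corresponds to the Hermite polynomial of degree 6.

A rate of convergence, however, is governed by the *first* moment that differs from that of the limit. The counterexample is not of this kind. It has $\mathrm E[p_3(X)]=-3$, whereas two matching moments force $\mathrm E[p_3(X)]\ge-1/3$. We therefore ask whether (1) holds in all degrees when the lower moments match.

Call $X$ *deficient of order $n$* if $\mathrm E|X|^n<\infty$ and
$$\mathrm E[X^i]=(a)_i\quad(i<n),\qquad \mathrm E[X^n]\le(a)_n,$$
where $(a)_i=a(a+1)\cdots(a+i-1)$. Call the pair $(n,a)$ *good* if (1) holds for every such $X$, that is, if
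$$D(X\Vert\Gamma_a)\ge\frac{\big((a)_n-\mathrm E[X^n]\big)^2}{2\,n!\,(a)_n}.$$
We prove that $(n,a)$ is good in the following cases:

- $n\le2$ and $a>0$ (Theorem 3);
- $n\ge100$ and $a\ge1/2$, provided that $n$ is even or $a\le n/4$ (Theorem 9);
- $1/2\le a\le1$ and $n$ is arbitrary (Theorem 10).

For odd $n\ge3$ a restriction $a=O(n)$ is necessary (Theorem 15). Pairs not covered by these theorems are left open, including even $4\le n<100$ with $a>1$.

The Gaussian inequality of degree 4 is due to Harremoës [2]. Harremoës, Johnson and Kontoyiannis [3, Sec. VII] considered normalized sums whose first non-vanishing Hermite moment is of even order and negative. They obtained the corresponding lower bound asymptotically and conjectured it for every number of summands. Corollary 13 proves this. Bobkov, Chistyakov and Götze [4] determined the exact asymptotics of the divergence. Brazitikos, Rapaport and Tkocz [5] recently gave non-asymptotic bounds that allow either sign but involve moments of higher order. Our bounds involve no moment beyond the first unmatched one.

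The proof combines the duality of information projections [6] with the classical sign-change argument for convexity of higher order [7]. This allows us to add to $p_n$ a function with non-negative $n$th derivative. We use that freedom to fill in the deep negative wells of $p_n$.

We write $\mu=\Gamma_a$, $p=p_n$ and $t=-\mathrm E[p(X)]$. The leading coefficient of $p$ is $(n!(a)_n)^{-1/2}$, and $p(0)^2=(a)_n/n!$. In proving (1) we may assume $t>0$ and $X>0$ almost surely. Standard formulas for Laguerre polynomials are taken from [8].

## II. Moment calculations

Put $j=\lfloor n/2\rfloor$, $l=n-j$ and $C_n=\binom nj$.

**Lemma 1.** *Let $X$ be deficient of order $n$.*

1. *If $a\le1$, then $t\le1/C_n$ and $t|p(0)|\le1/C_n$.*
2. *If $n$ is even or $a\le n/4$, then $t^2\le1/C_n$.*
3. *If $a\le n/4$, then $t|p(0)|\le(3/4)^{n/2}$.*

*Proof.* Let $g$ be the monic Laguerre polynomial of degree $j$ for the shape $a+l-j$. Then $x^{l-j}g(x)^2$ is monic of degree $n$, is non-negative for $x>0$, and has $\mu$-mean $j!(a)_l$. Hence $(a)_n-\mathrm E[X^n]\le j!(a)_l$, which gives
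$$t^2\le\frac{j!^2\,(a)_l}{n!\,(a+l)_j},\qquad t|p(0)|\le\frac{(a)_l}{(j+1)_l}.$$
Both bounds increase with $a$, and $a=1$ gives the first claim. The ratio $(a)_l/(a+l)_j$ is at most 1 for even $n$ and at most $a$ for odd $n$, which gives the second. For $a\le n/4$ each factor $(a+i)/(j+1+i)$ with $i<l$ is at most $3/4$, which gives the third. ∎

Let $\psi(y)=e^{-y}-1+y$. A *correction* is a non-negative, $\mu$-integrable function $W\in C^n(0,\infty)$ with $W^{(n)}\ge0$. Define
$$\Delta_t(W)=\int\Big(\psi(tp+W)-\tfrac12t^2p^2\Big)\,d\mu .$$

**Lemma 2.** *If $X$ is deficient of order $n$ and $W$ is a correction, then*
$$D(X\Vert\mu)\ge\tfrac12t^2-\Delta_t(W).$$

*Proof.* Minimize $\int\psi(q)\,d\mu$ over the polynomials $q$ with $\deg(q-tp)<n$. These are bounded below on $(0,\infty)$, locally uniformly in their coefficients, so the functional is finite and differentiable. It is coercive because $\psi(y)\ge|y|-1$. Let $q$ be a minimizer.

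Integrating $f\ln f-f+1\ge-qf+1-e^{-q}$, where $f$ is the $\mu$-density of $X$, gives
$$D(X\Vert\mu)\ge\int q\,d\mu-\mathrm E[q(X)]-\int\psi(q)\,d\mu=t^2-\int\psi(q)\,d\mu. \tag{2}$$

The bounded function $u=\psi'(q)=1-e^{-q}$ is orthogonal to all polynomials of degree less than $n$, so it changes sign at least $n$ times. It has the sign of $q$, so $q$ has $n$ simple positive zeros. Let $\ell$ be the polynomial of degree less than $n$ that interpolates $W$ at these zeros. The remainder formula for interpolation gives $(W-\ell)q\ge0$. Thus $\int uW\,d\mu=\int u(W-\ell)\,d\mu\ge0$. By convexity,
$$\int\psi(tp+W)\,d\mu\ge\int\psi(q)\,d\mu+\int u\,(tp-q+W)\,d\mu\ge\int\psi(q)\,d\mu .$$
Insert this in (2). ∎

In low degree the minimizer can be handled directly.

**Theorem 3.** *The pairs $(1,a)$ and $(2,a)$ are good for every $a>0$.*

*Proof.* The case $n=1$ is [1, Example 4]. For $n=2$, let $q=\lambda x^2+\cdots$ be the minimizer above and let $F(\lambda)=\int\psi(q)\,d\mu$. The function $F$ is convex, $F(0+)=0$, and $\delta_\lambda=\int x^2u\,d\mu$ is a subgradient at $\lambda$.

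Since $\int xu\,d\mu=0$, there is a random variable $Y$ with $\mu$-density $xe^{-q}/a$. Denote its mean by $m$ and its variance by $\sigma^2$. For polynomials $g$, integration by parts gives
$$\mathrm E\big[g'(Y)+(a/Y-1-q'(Y))g(Y)\big]=0.$$
As $\mathrm E[a/Y]=1$, the choice $g=1$ shows that $q'(x)=2\lambda(x-m)$. The choices $g=x$ and $g=x(x-m)$ give
$$a+1-m=2\lambda\sigma^2,\qquad m-\sigma^2=2\lambda\,\mathrm E[Y(Y-m)^2].$$
Thus $\sigma^2\le m\le a+1$, and $\delta_\lambda=a(a+1-m)\le2\lambda a(a+1)$. It follows that $F(\lambda)\le\lambda^2a(a+1)=t^2/2$, and (2) applies. ∎

The factor $1/2$ in (1) cannot be increased for any pair $(n,a)$. Given $I=[0,M]$, choose $g$ of degree at most $n$ with $\int_Igp_i\,d\mu=\delta_{in}$ for $i\le n$. For small $t$ the distribution $(1-tg1_I)\mu$ is deficient, and its divergence is asymptotic to $\frac12t^2\int_Ig^2d\mu$. The last integral tends to 1 as $M\to\infty$.

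## III. General results for Gamma distributions

Throughout this section $n\ge3$ and $a\ge1/2$.

### A. Estimates for Laguerre polynomials

Put $\beta=a-\frac12$ and $\gamma=\beta(\beta-1)\in[-\frac14,\beta^2]$. We use the variable $r=2\sqrt x$ and write $r_x$ for the value corresponding to $x$. Then $d\mu=\omega\,dr$, where
$$\omega(x)=\frac{x^\beta e^{-x}}{\Gamma(a)}=\omega_0e^{-U},\qquad U=x-\beta-\beta\ln\frac x\beta ,$$
with $U=x$ if $\beta=0$. By the classical inequality $\Gamma'(a)/\Gamma(a)>\ln(a-\frac12)$, the maximum $\omega_0$ decreases with $a$. Hence $(2\pi)^{-1/2}\le\omega_0<1$, and $\omega_0\ge(2e)^{-1/2}$ for $a\le1$.

The function $v=p\sqrt\omega$ satisfies $\int v^2dr=1$ and, by [8, (5.1.2)],
$$v''+Qv=0,\qquad Q=n+\frac a2-\frac x4-\frac\gamma{4x}.$$
Primes on $v$, $Q$ and $U$ refer to $r$. We have
$$-Q'=\frac{x^2-\gamma}{4x^{3/2}},\qquad -Q''=\frac18\Big(1+\frac{3\gamma}{x^2}\Big),\qquad U''=\frac12+\frac\beta{2x}.$$
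The last formula implies
$$U'^2\ge U\quad(x\ge\beta),\qquad U'^2\ge2U\quad(x\le\beta). \tag{3}$$
If $\gamma>0$, then $Q$ is concave in $r$ and $\max Q=n+(a-\sqrt\gamma)/2\le n+1$.

Let $\eta$ and $\xi$ be the smallest and largest zeros of $p$. Write $U_\xi$ and $Q_\xi$ for the values at $\xi$, and put $k=-Q'(r_\xi)$.

**Lemma 4.** *We have $\eta\le a$, $\eta\xi\ge a^2$ and*
$$\xi\ge a+2n-3+\sqrt{(n-1)(a+n-2)}>5. \tag{4}$$
*Moreover $U\le U_\xi$ on $[\eta,\xi]$, and*
$$U_\xi\ge\frac{n-1}2,\qquad k\ge\frac{\sqrt{n-1}}4,\qquad k^2+Q_\xi\le n+1 .$$

*Proof.* The zeros are the eigenvalues of the tridiagonal matrix with diagonal entries $a+2i$ for $0\le i<n$ and off-diagonal entries $\sqrt{i(a+i-1)}$ for $1\le i<n$. The Rayleigh quotient of the first basis vector gives $\eta\le a$. That of the sum of the last two gives (4).

Let $e$ be a unit eigenvector for $\eta$ and put $M=\sum ie_i^2$. Then $\eta=a+2M-2c$, where $c^2\le M(a+M)$ by the Cauchy–Schwarz inequality. Changing every second sign of $e$ gives $\xi\ge a+2M+2c$. Hence $\eta\xi\ge a^2$. Since $\xi-\eta\ge\sqrt{\eta\xi}\,\ln(\xi/\eta)$, we get $U(\eta)\le U_\xi$, and convexity extends this to $[\eta,\xi]$.

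By (4), $\xi-\beta\ge n-1+\sqrt{(n-1)\beta}$, so $(\xi-\beta)^2\ge(n-1)\xi$. The two lower bounds now follow from $U_\xi\ge(\xi-\beta)^2/(2\xi)$ and $k\ge(\xi-\beta)/(4\sqrt\xi)$.

If $\gamma>0$, then $k^2\le(\xi-\sqrt\gamma)^2/(4\xi)=\max Q-Q_\xi$. If $\gamma\le0$, then $a\le3/2$ and
$$k^2\le\frac\xi{16}+0.01,\qquad Q_\xi\le n+\frac a2-\frac\xi4+\frac1{80}. \tag{5}$$
The last claim follows in both cases. ∎

For $x\ge\xi$ we have $0\le-Q''\le K$, where we may take $K=1/2$ always and $K=1/8$ if $a\le1$. Put $T=\int_\xi^\infty p^2d\mu\le1$.

**Lemma 5.** *We have $Q_\xi\ge2.338\,k^{2/3}$. The number $A=v'(r_\xi)/\sqrt{Q_\xi}$ satisfies*
$$\frac{kT}{Q_\xi}\le A^2\le T\Big(0.428\,k^{1/3}+\frac{2K}{3k}\Big),\qquad \int_\xi^\infty p\,d\mu=\frac An\sqrt{Q_\xi\,\omega(\xi)}. \tag{6}$$

*Proof.* Put $s=r-r_\xi$ and $V=Q_\xi-Q$, so that $k\le V'\le k+Ks$ for $s\ge0$. All integrals below are over $s>0$. Integration by parts gives $Q_\xi T=\int(v'^2+Vv^2)$. The lowest Dirichlet eigenvalue of $-d^2/ds^2+ks$ on the half-line is $|a_1|k^{2/3}$, where $a_1=-2.3381\ldots$ is the first zero of the Airy function. This proves the first claim.

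Integrating $(v'^2+Qv^2)'=-V'v^2$ against $1$ and against $s$ gives
$$v'(r_\xi)^2=\int V'v^2,\qquad 2Q_\xi T=\int(2V+sV')v^2\ge3k\int sv^2 .$$
Hence $kT\le v'(r_\xi)^2\le T\big(k+2KQ_\xi/(3k)\big)$, which gives the bounds on $A^2$. The last identity follows from $\frac d{dr}\big(\omega\frac{dp}{dr}\big)=-n\omega p$. ∎

The next lemma uses Sonine's method [8, Secs. 7.31 and 7.6]. The intervals refer to $x$.

**Lemma 6.**

1. *$|p|\le|p(0)|$ on $[0,\beta]$.*
2. *$|v|\le A$ on $[\beta,\xi]$. If $\gamma\le0$, this holds on $(0,\xi]$.*
3. *If $\gamma>0$, then $v^2\le1.26A^2$ on $[\eta,\xi]$ and $v^2\le1.26A^2\cdot4a(n+1)$ on $(0,\eta]$.*

*Proof.* By Laguerre's equation, $np^2+x(dp/dx)^2$ has $x$-derivative $2(x-\beta)(dp/dx)^2$. This proves the first part. The second holds because $v^2+v'^2/Q$ increases wherever $Q$ is positive and decreasing.

Let $\gamma>0$. Since $\eta\xi>\gamma$, we have $Q(r_\eta)\ge Q_\xi$, so $Q\ge Q_\xi$ on $[\eta,\xi]$. On this interval $\epsilon=Q'Q^{-3/2}$ decreases, because $Q$ is concave. Lemma 5 gives $\epsilon(r_\xi)\ge-0.28$. We also have $\epsilon(r_\eta)\le0.28$. This is trivial if $Q'(r_\eta)\le0$, and otherwise follows from the same Airy comparison applied to $v(r_\eta-s)$, extended by zero.

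Put $S_0=Q^{1/2}v^2+Q^{-1/2}v'^2$ and $S=S_0+\frac12\epsilon vv'$. Then $S'=\frac12\epsilon'vv'$ and $|vv'|\le S_0/2$. Thus $S\ge0.93S_0$ and $|S'|\le|\epsilon'|S/3.72$. It follows that
$$S_0\le\frac{e^{0.56/3.72}}{0.93}\,S(r_\xi)\le1.26A^2\sqrt{Q_\xi}.$$
This proves the bound on $[\eta,\xi]$, and also $v'(r_\eta)^2\le1.26A^2(n+1)$.

On $(0,\eta]$ the maximum of $|v|$ occurs at a point where $Q\ge0$. From there to $r_\eta$ the function $|v|$ is concave. The maximum is therefore at most $r_\eta|v'(r_\eta)|$, and $r_\eta^2\le4a$. ∎

### B. A criterion

For $z,w\ge0$ let $\chi(z)=e^z-1-z-z^2/2$ and
$$\Lambda(w)=\max_{0\le s\le1}\Big(sw-\frac{s^3}6\Big)=\begin{cases}(2w)^{3/2}/3,&w\le1/2,\\ w-1/6,&w\ge1/2.\end{cases}$$

**Lemma 7.** *Let $z,w\ge0$ and $y\ge-z$. Then*
$$\psi(y+w)-y^2/2\le\Lambda(w)+\chi(z).$$
*The term $\chi(z)$ can be omitted if $w\ge(z/3)^{5/3}$. It can be replaced by $y-y^2/2$ if $y\ge0$.*

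*Proof.* Suppose $y+w\ge0$ and put $s=1-e^{-y-w}$. Then
$$\psi(y+w)=s(y+w)-(1-s)\ln(1-s)-s\le s(y+w)-\frac{s^2}2-\frac{s^3}6\le\frac{y^2}2+\Lambda(w).$$
In particular $\psi(w)\le\Lambda(w)$. Together with $\psi'\le1$, this proves the last claim.

Suppose $y+w<0$. We may take $z=-y$, and then $\psi(y+w)\le\psi(y)=y^2/2+\chi(z)$. Assume also that $w\ge(z/3)^{5/3}$. Since $6+z\ge3(9z)^{1/3}$, we have $w\ge z^2/(6+z)$. Thus $y+w\ge-s$ with $s=6z/(6+z)$. Comparing coefficients,
$$\psi(-s)=\frac{s^2}2\sum_{i\ge0}\frac{2s^i}{(i+2)!}\le\frac{s^2}2\sum_{i\ge0}(i+1)\Big(\frac s6\Big)^i=\frac{z^2}2 .\qquad ∎$$

We need two classical estimates. Dawson's integral $F(y)=e^{-y^2}\int_0^ye^{s^2}ds$ satisfies $F(y)\le0.5411$ and $yF(y)\le0.6424$. These maxima occur at its maximum point and its inflection point [9, 7.1.17–18]. Together with [9, 7.1.13], this gives, for $b,c>0$,
$$\int_0^b\frac{e^{-c(b-s)}}{\sqrt s}\,ds\le\min\Big\{\frac{1.083}{\sqrt c},\frac{1.285}{c\sqrt b}\Big\},\qquad \int_0^\infty\frac{e^{-s/6}\,ds}{\sqrt{b+s}}\le\frac{12}{\sqrt b+\sqrt{b+24/\pi}}. \tag{7}$$

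Fix $B\ge A$ such that $|v|\le B$ on $[\eta,\xi]$. Let $z_*=3\cdot2^{-3/5}$, so that $z_*^2=3.9174\ldots$, and define
$$t_1=\frac{2\sqrt{\omega(\xi)}}B,\qquad b=\ln\frac{z_*^2\,\omega_0}{t^2B^2},\qquad G=\frac T{2B^2}-\frac{\sqrt{Q_\xi}}{2n},$$
$$R(t)=\frac{0.19\,t|p(0)|}{B^2}\int_0^{r_\beta}v^2dr,\qquad L(b)=\min\Big\{0.185,\frac{0.438}{\sqrt b}\Big\}+\frac{1.54}{\sqrt b+\sqrt{b+7.6}} .$$
The number $G$ measures what is gained beyond the last zero of $p$. The criterion compares it with the losses.

**Proposition 8.** *A random variable that is deficient of order $n$ satisfies (1) in each of the following cases.*

1. *$t\le t_1$, $\;t_1|p(0)|\le\frac12$ and $1.15\,U_\xi^{-1/2}+R(t_1)\le G$.*
2. *$t\ge t_1$, $\;t|p(0)|\le\frac12$, $\;b>0$ and $L(b)+0.29e^{-b/4}+R(t)\le G$.*
3. *$n$ is even, $t\le t_1$ and $1.97\,U_\xi^{-1/2}\le G$.*
4. *$n$ is even, $t\ge t_1$, $\;b>0$ and $1.71L(b)\le G$.*

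*Proof.* By Lemma 2 it suffices to find a correction with $\Delta_t(W)\le0$. Put
$$z=tB\omega^{-1/2}=z_*e^{(U-b)/2}.$$
Then $d\mu=t^2B^2z^{-2}dr$, and $t|p|\le z$ on both $[\eta,\xi]$ and $[\beta,\xi]$. We measure all contributions to $\Delta_t(W)$ in units of $t^2B^2$.

For $x>\xi$ we use the last claim of Lemma 7. By (6), for $t\ge t_1$,
$$\int_\xi^\infty\big(tp-\tfrac12t^2p^2\big)\,d\mu\le-t^2B^2G. \tag{8}$$
Also $\chi(y)\le0.19y^3$ for $0\le y\le\frac12$. If $t|p(0)|\le\frac12$, Lemma 6 therefore gives
$$\int_0^\beta\chi(t|p|)\,d\mu\le t^2B^2R(t). \tag{9}$$

*Cases 1 and 3.* Take $W=0$. As in [1, Lemma 14], convexity reduces the problem to one value of the parameter. Indeed,
$$\frac{\Delta_t(0)}{t^2}=\int_0^1(1-s)\int p^2\big(e^{-stp}-1\big)\,d\mu\,ds$$
is convex in $t$ and tends to 0 as $t\to0$. So we may take $t=t_1$, and then $z=2e^{(U-U_\xi)/2}$. By (3) and (7), the interval $[\beta,\xi]$ contributes at most
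$$\int_0^{U_\xi}\frac{\chi(z)}{z^2}\frac{dU}{\sqrt U}\le\frac{2.57}{\sqrt{U_\xi}}\sum_{i\ge1}\frac{2^i}{i\,(i+2)!}\le\frac{1.15}{\sqrt{U_\xi}},$$
the sum being $0.4460\ldots$. Case 1 follows from (8) and (9).

For even $n$ the integrand of $\Delta_t(0)$ is non-positive on $(0,\eta)$, where $p>0$. On $[\eta,\xi]$ we have $U\le U_\xi$. By (3), the region $x<\beta$ contributes at most $2^{-1/2}$ times the last bound. This proves Case 3.

*Case 4.* Put $w=(z/3)^{5/3}=w_0e^{5U/6}$, where $w_0=\frac12e^{-5b/6}$. Let $Z=\frac56-Y/\beta$, where $Y$ has distribution $\Gamma_{5\beta/6}$, and let $Z=\frac56$ if $\beta=0$. Then
$$w(x)=w_0\,\mathrm E\big[e^{Z(x-\beta)}\big].$$
All even derivatives of $w$ in $x$ are thus non-negative, and $w$ is $\mu$-integrable. So $W=w$ is a correction for even $n$.

The ratio $\Lambda(w)/z^2$ equals $e^{(U-b)/4}/(3z_*^2)$ for $U\le b$, and is at most $e^{-(U-b)/6}/(2z_*^2)$ for $U\ge b$. By (3) and (7),
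$$\int_\beta^\infty\Lambda(w)\,d\mu\le t^2B^2L(b). \tag{10}$$
The integral over $x<\beta$ is at most $2^{-1/2}$ times this bound. Since $tp\ge-z$ everywhere, Lemma 7 and (8) complete this case.

*Case 2.* Take $W(x)=w_0\,\mathrm E\big[e^{\max(Z,0)(x-\beta)}\big]$. All its derivatives are non-negative. The median of a Gamma distribution lies below its mean [10], so $\Pr(Z<0)\le\frac12$. Hence $W\le w_0$ for $x\le\beta$, and $w\le W\le w+w_0/2$ for $x\ge\beta$.

Since $\Lambda'(s)\le\sqrt{2s}$, we have $\Lambda(W)\le\Lambda(w)+\frac12w_0\sqrt{3w}$ for $x\ge\beta$. By (3) and (10),
$$\frac1{t^2B^2}\int\Lambda(W)\,d\mu\le L(b)+\frac{e^{-b/4}}{2^{3/2}z_*^2}\left(\frac{\sqrt3}2\sqrt{\frac{12\pi}7}+\frac{2^{3/2}}3\sqrt{\frac\pi2}\right)\le L(b)+0.29e^{-b/4}.$$
Now apply Lemma 7 on $(0,\beta)$, $[\beta,\xi]$ and $(\xi,\infty)$, using (9) on the first interval and (8) on the last. ∎

## IV. Laguerre polynomials of higher degree

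### A. Large values of the degree

**Theorem 9.** *Let $n\ge100$ and $a\ge1/2$. If $n$ is even or $a\le n/4$, then $(n,a)$ is good.*

*Proof.* Take $B^2=1.26A^2$. Lemmas 4 and 5 give
$$A^2\le T\Big(0.428(n+1)^{1/6}+\frac4{3\sqrt{n-1}}\Big)\le\tfrac12n^{1/6}\,T .$$
Hence $B^2\le0.63n^{1/6}$ and
$$G\ge\frac{n^{-1/6}}{1.26}-\frac{\sqrt{n+1}}{2n}\ge0.68\,n^{-1/6}.$$
Lemma 1 gives $t^2\le(n+1)2^{-n}$, so
$$b\ge n\ln2-\ln(n+1)-\tfrac16\ln n\ge(n-1)/2 .$$
We also have $U_\xi\ge(n-1)/2$ and $L(b)\le1.21/\sqrt b$. For even $n$, the left sides in Cases 3 and 4 of Proposition 8 are at most $2.07\sqrt{2/(n-1)}\le0.64n^{-1/6}<G$.

Now let $n$ be odd and $a\le n/4$. Then $r_\eta\le\sqrt n$, and $Q_\xi>0$ gives $r_\xi\le\sqrt{19n}$. By Lemmas 4–6,
$$1=\int v^2dr\le B^2\Big(4a(n+1)r_\eta+r_\xi+\frac{Q_\xi}k\Big)\le2n^{5/2}B^2 .$$
Moreover $p(0)^2=(a)_n/n!\le2^{a+n}$, and (4) gives $U_\xi\ge\xi/2-\beta\ln2\ge1.4n$. Therefore
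$$t_1^2p(0)^2\le8n^{5/2}\,2^{5n/4}e^{-1.4n}\le(3/4)^n .$$
By Lemma 1 the same final bound holds for $t^2p(0)^2$. The left sides in Cases 1 and 2 are thus at most
$$1.21\sqrt{\frac2{n-1}}+0.29e^{-(n-1)/8}+0.38\,n^{5/2}(3/4)^{n/2}\le0.42\,n^{-1/6}<G.\qquad ∎$$

### B. Exponential, chi square and Gaussian distributions

**Theorem 10.** *If $1/2\le a\le1$, then $(n,a)$ is good for every $n\ge1$.*

*Proof.* By Theorem 3 we may assume $n\ge3$. Put $m=(n+1)/4\ge1$. Since $\gamma\le0$, we can take $B=A$ and $K=1/8$. By (4),
$$\xi\ge\xi_0:=3n-5+2a\ge5 .$$
From (5), the formula for $Q'$ and $Q_\xi>0$, we obtain $\sqrt5/4\le k\le\sqrt m$ and $Q_\xi\le(n+5.05)/4$.

The function $0.428k^{1/3}+1/(12k)$ first decreases and then increases. Its values at the two endpoints are at most $0.502$ and $0.512m^{1/6}$. Hence $A^2\le0.512m^{1/6}T$, and
$$G\ge0.976\,m^{-1/6}-\frac{\sqrt{n+5.05}}{4n}\ge0.739\,m^{-1/6}. \tag{11}$$
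Since $r_\beta\le\sqrt2$ and $|v|\le A$ on $(0,\xi]$, we have $R(s)\le0.19\sqrt2\,s|p(0)|$.

*Suppose $t\le t_1$.* The value of $U$ at $\xi_0=3n-4+2\beta$ has derivative $2(1-\beta/\xi_0)-\ln(\xi_0/\beta)<0$ with respect to $\beta$. Taking $\beta=1/2$ gives
$$U_\xi\ge3n-\tfrac72-\tfrac12\ln(6n-6)\ge4.25\,m .$$
The reciprocals of the zeros of $p$ sum to $n/a$. Thus $|p(x_0)|\ge\frac45|p(0)|$ at $x_0=a/(5n)$. Using $|p(x_0)|\sqrt{\omega(x_0)}\le A$ and $\xi_0/x_0\le10n(3n-4)$, we get
$$t_1|p(0)|\le\frac52\sqrt{\frac{\omega(\xi_0)}{\omega(x_0)}}\le\frac52\big(10n(3n-4)\big)^{1/4}e^{-(3n-3)/2+1/30}\le0.46\,m^{-1/6}.$$
The left side in Case 1 of Proposition 8 is therefore at most $(0.558+0.124)m^{-1/6}$, which is less than $G$.

*Suppose $t\ge t_1$.* We have $C_n\ge3(5/3)^{n-3}$. Lemma 1 gives $t|p(0)|\le1/3$ and $R(t)\le0.090m^{-1/6}$. It also gives
$$b\ge\ln\frac{z_*^2\,C_n^2}{0.512\sqrt{2e}\;m^{1/6}}\ge3.38\,m .$$
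Using $\min\{x,y\}\le x^{2/3}y^{1/3}$, the first term of $L(b)$ is at most $0.202m^{-1/6}$. For $b\ge3.38$, the second term of $L(b)$ and the term $0.29e^{-b/4}$ remain decreasing after multiplication by $b^{1/6}$. They are thus at most $0.299m^{-1/6}$ and $0.125m^{-1/6}$. The left side in Case 2 is at most
$$(0.202+0.299+0.125+0.090)\,m^{-1/6}=0.716\,m^{-1/6},$$
which is less than $G$ by (11). ∎

**Example 11.** Take $a=1$. If $\mathrm E[X^i]=i!$ for $i<n$ and $\mathrm E[X^n]\le n!$, all these moments being finite, then
$$D(X\Vert\mathrm{Exp}(1))\ge\frac12\Big(1-\frac{\mathrm E[X^n]}{n!}\Big)^2 .$$

The case $a=1/2$ translates into a result for the standard Gaussian distribution $\Phi$. Nothing is assumed about the odd moments.

**Corollary 12.** *Let $n\ge1$. If $\mathrm E[X^{2i}]=(2i-1)!!$ for $1\le i<n$ and $\mathrm E[X^{2n}]\le(2n-1)!!$, then*
$$D(X\Vert\Phi)\ge\frac{\big((2n-1)!!-\mathrm E[X^{2n}]\big)^2}{2\,(2n)!}.$$
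*The constant is best possible.*

*Proof.* The variable $X^2/2$ is deficient of order $n$ for $a=1/2$. Data processing gives $D(X\Vert\Phi)\ge D(X^2/2\,\Vert\,\Gamma_{1/2})$, with equality for symmetric $X$. Apply Theorem 10 and $n!(1/2)_n=(2n)!/4^n$. Sharpness follows from the end of Section II. ∎

In the degree of the counterexample in [1], this reads $D(X\Vert\Phi)\ge(15-\mathrm E[X^6])^2/1440$ whenever $\mathrm E[X^2]=1$, $\mathrm E[X^4]=3$ and $\mathrm E[X^6]\le15$.

**Corollary 13.** *Let $n\ge2$, and let $X_1,X_2,\dots$ be independent and identically distributed with mean 0, variance 1 and a finite moment of order $2n$. Assume that the cumulants of orders $3,\dots,2n-1$ vanish and that the cumulant $\kappa$ of order $2n$ is negative. Then, for every $N\ge1$,*
$$D\Big(\frac{X_1+\dots+X_N}{\sqrt N}\,\Big\Vert\,\Phi\Big)\ge\frac{\kappa^2}{2\,(2n)!\,N^{2n-2}} .$$

*Proof.* The normalized sum has Gaussian moments below order $2n$, and its moment of order $2n$ is $(2n-1)!!+\kappa N^{1-n}$. ∎

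If $\mathrm E[X_1^{4n}]<\infty$ and the divergence is eventually finite, the ratio of the two sides tends to 1 by [4, Corollary 1.2]. The leading term of that expansion is thus a lower bound at every sample size.

**Example 14.** Send the $n$-point Gauss–Hermite quadrature distribution through a Gaussian channel, as in [11], and put $s=\mathrm{snr}/(1+\mathrm{snr})$. The standardized output has Gaussian moments below order $2n$, and its moment of order $2n$ falls short by $n!\,s^n$. Its divergence from $\Phi$ equals the gap to capacity. That gap is therefore at least $\frac12\binom{2n}n^{-1}s^{2n}$ nats.

## V. Counterexample

For odd $n$ the polynomial $p$ is negative near the origin. When the shape is large, a small mass placed there changes the $n$th moment at little cost.

**Theorem 15.** *There is an absolute constant $C$ such that $(n,a)$ is not good whenever $n\ge3$ is odd and $a\ge Cn$.*

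*Proof.* Put $\sigma=\sqrt{an}$ and $\rho=\sqrt{n/a}$, and assume $\rho\le1/40$. Norms are taken in $L^2(\mu)$. The three-term recurrence gives $\Vert(x-a)g\Vert\le5\sigma\Vert g\Vert$ for $\deg g<n$. In particular, the zeros of $p_1,\dots,p_n$ lie within $5\sigma$ of $a$.

On $I=[a-10\sigma,a+10\sigma]$ we therefore have $p_i^2\le(225n)^i/i!$ for $i\le n$. Put $s=e^{-113n}$. For $\deg g<n$, the Chebyshev and Cauchy–Schwarz inequalities give
$$\int_Ig^2d\mu\ge\tfrac34\Vert g\Vert^2,\qquad s\max_I|g|\le\Vert g\Vert . \tag{12}$$

Let $\nu$ be uniform on $J=[a/4,a/4+1]$. This interval is disjoint from $I$ and lies at least $a/2$ to the left of all the zeros. By interlacing, $p_{i-1}/p_i$ is $\sqrt{i(a+i-1)}$ times a convex combination of the functions $1/(x-y)$, where $y$ runs through the zeros of $p_i$. Thus $|p_{i-1}|\le3\rho|p_i|$ on $J$. Since $n$ is odd,
$$H:=-\int p_n\,d\nu\ge(3\rho)^{-n},\qquad \sum_{i<n}\Big(\int p_i\,d\nu\Big)^2\le(4\rho H)^2 .$$

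By (12) there is a polynomial $g$ of degree less than $n$, with $\Vert g\Vert\le6\rho$, such that $\int_Igp_i\,d\mu=H^{-1}\int p_i\,d\nu$ for all $i<n$. Then
$$P=(1-sg1_I)\,\mu+\frac sH\,\nu$$
is a probability distribution. It is deficient of order $n$, with $t\ge s(1-6\rho)\ge s/2$.

We estimate the divergence using $f\ln f-f+1\le(f-1)^2$ on $I$ and $f\ln f-f+1\le(f-1)\ln f$ on $J$, where $f=dP/d\mu$. Since $\Gamma(a)\le a^{a-1}$, the density of $\mu$ on $J$ is at least $4e^{-2a}$, so $\ln f\le2a$ there. Hence
$$\frac{D(P\Vert\mu)}{s^2}\le36\rho^2+\frac{2a}{sH}\le36\rho^2+18\,n\,e^{113n}(3\rho)^{n-2}.$$
As $n-2\ge n/3$, the right side is less than $1/8$ for all $n\ge3$ once $\rho$ is below an absolute constant. Then $D(P\Vert\mu)<t^2/2$. ∎
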